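# LOWER BOUNDS FOR EXPRESSIONS OF THE LEGENDRE–FENCHEL CONJUGATE OF THE PRODUCT OF TWO POSITIVE-DEFINITE QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answering a question of Hiriart-Urruty, Zhao reduced the conjugate of a convex product of two positive-definite quadratic forms to one polynomial equation. We determine how far this answer can be improved. Let $A,B$ be the $n\times n$ matrices of the forms, and let $r$ be the number of distinct eigenvalues of $B^{-1}A$. For $r\le2$, radicals suffice. For every pair with $r\ge3$, convex or not, the conjugate has no expression by elementary functions, quadratures and equations of degree less than $2r-1$, on any open set. The obstruction survives approximation. For each such pair and each bounded open set, accuracy $\varepsilon$ costs $\Theta(\log\log(1/\varepsilon))$ exact operations, even if equations of degree less than $2r-1$ are solved at unit cost and $k$th roots cost $\lceil\log_2k\rceil$. Finally, for $n\ge3$, the conjugate as a function of the matrices and the point has the same resolvent degree as the general polynomial of degree $2n-1$. In dimension four, ruling out a formula in algebraic functions of two variables is therefore equivalent to the algebraic form of Hilbert's thirteenth problem.

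**Key words.** Legendre–Fenchel conjugate, quadratic form, monodromy, arithmetic complexity, resolvent degree

**AMS subject classifications.** 15A63, 12F10, 65Y20, 90C25.

## 1. Introduction.

For positive definite $n\times n$ matrices $A$ and $B$, put $q_A(y)=\frac12y^TAy$ and $q_B(y)=\frac12y^TBy$. We study the product of these forms and its Legendre–Fenchel conjugate,

$$f(y)=q_A(y)q_B(y),\qquad f^*(x)=\sup_{y\in\mathbb R^n}\{x^Ty-f(y)\}.$$

Hiriart-Urruty [6, Problem 11] asked for an expression of $f^*$. For convex $f$ and $x\ne0$, Zhao [16] proved that

$$f^*(x)=3\alpha^{1/3}\left(\frac{x^T(A+\alpha B)^{-1}x}{4}\right)^{2/3},\tag{1.1}$$

where $\alpha$ is a positive root of a polynomial depending on $A,B,x$. He later treated more factors [17], and Lin and Sinnamon [8] characterized the pairs for which $f$ is convex.

The root in (1.1) is eliminated in [16, Section 5] in cases where its equation is at most cubic, including all cases with $n\le2$. It is observed there that the next case gives a quintic, which suggests that explicit expressions then cease to exist. The degree alone does not prove this. The equation has a special form, only the optimal value is wanted, and a short formula might be extremely accurate without being exact. This leaves the question: *can the equation behind (1.1) be replaced by anything simpler?*

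We answer it in three senses. Let $r$ be the number of distinct eigenvalues of $B^{-1}A$.

* **Exact expressions.** For every pair with $r\ge3$, an equation of degree at least $2r-1$ is unavoidable, even when elementary functions and quadratures are allowed. Degree $2r-1$ suffices, and for $r\le2$ radicals suffice (Theorem 3.3).
* **Approximate expressions.** For a fixed pair with $r\ge3$, radicals (charged the logarithm of their index) and equations of degree below $2r-1$ cannot improve the order $\log\log(1/\varepsilon)$ attained by Newton-type methods (Theorem 4.3).
* **Number of variables.** If $A,B$ also vary and $n\ge3$, then $f^*$ is a superposition of algebraic functions of $d$ variables exactly when the root of the general polynomial of degree $2n-1$ is (Theorem 5.3).

None of these statements assumes convexity, and the lower bounds also hold for convex products with $A,B$ arbitrarily close to the identity.

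Galois groups have long been used to exclude formulas for optimization problems; see Bajaj [1]. The closest predecessor of our second result is Renegar's theorem [11] that approximating zeros of polynomials of fixed degree at least two takes $\Theta(\log\log(1/\varepsilon))$ arithmetic operations and comparisons. His lower bound already applies to square roots, so it does not distinguish solvable from unsolvable equations. We need a quantitative form of the Abel–Ruffini theorem (Lemma 4.1), which we obtain by combining monodromy with the classical length–area principle [4]. The third result adds the conjugate to the problems that Farb and Wolfson [3] showed to be equivalent to Hilbert's conjectures. Its proof applies a specialization theorem of Reichstein [9] at a particular pair of matrices.

Section 2 derives the equation. Sections 3, 4 and 5 prove the three results in turn.

**Notation.** Let $\lambda_1<\dots<\lambda_r$ be the distinct eigenvalues of $B^{-1/2}AB^{-1/2}$, with orthogonal eigenprojections $E_j$, and put $N=2r-1$. The monodromy group of an algebraic function of $t$ is identified with its Galois group over $\mathbb C(t)$. Its *singular points* are the finitely many $t\in\mathbb C$ at which it has a pole or a branch point, or two branches take the same value.

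A finite group is *$d$-solvable* if it has a subnormal series whose factors are abelian or embed in $S_d$. This property passes to subgroups and quotients. For $N\ge5$ and $d<N$, the group $S_N$ is not $d$-solvable.

## 2. The equation for the conjugate.

Put $c_j=c_j(x)=\|E_jB^{-1/2}x\|^2$ and

$$w(\alpha)=x^T(A+\alpha B)^{-1}x=\sum_{j=1}^r\frac{c_j}{\alpha+\lambda_j},\qquad \psi(\alpha)=\alpha w(\alpha)^2.$$

With $Q(\alpha)=\prod_j(\alpha+\lambda_j)$, define

$$W(\alpha)=-Q^2(w+2\alpha w')=Q(\alpha)^2\sum_{j=1}^rc_j\frac{\alpha-\lambda_j}{(\alpha+\lambda_j)^2}.\tag{2.1}$$

For $x\neq0$ this is a polynomial of degree $N$, with leading coefficient $\sum c_j$. Its positive roots are the solutions of [16, (3.14)]. Also $\psi'=-wW/Q^2$. It is convenient to work with

$$F(x)=\tfrac{16}{27}f^*(x)^3.$$

We first record a version of (1.1) that does not need convexity.

**Lemma 2.1.** *For $x\ne0$, $F(x)=\max_{\alpha>0}\psi(\alpha)$. The maximum is attained at a root of $W$ in $[\lambda_1,\lambda_r]$.*

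*Proof.* For $y\ne0$,

$$f(y)=\min_{\alpha>0}\frac{\big(y^T(A+\alpha B)y\big)^2}{16\alpha},$$

and the minimum is attained at $q_A(y)/q_B(y)\in[\lambda_1,\lambda_r]$. Exchanging two suprema gives

$$f^*(x)=\sup_\alpha\,\sup_{s\ge0}\left\{s\sqrt{w(\alpha)}-\frac{s^4}{16\alpha}\right\}=\sup_\alpha\,3\alpha^{1/3}\left(\frac{w(\alpha)}4\right)^{2/3}.$$

This holds whether $\alpha$ ranges over $(0,\infty)$ or over $[\lambda_1,\lambda_r]$. Hence a maximizer over $(0,\infty)$ lies in $[\lambda_1,\lambda_r]$. There $\psi'=0$ and $w>0$, so $W=0$. □

The least maximizer is a semialgebraic function of the data. It is therefore analytic on a dense open subset, whether we vary $x$ in an open set, $x$ on a segment, or all of $(A,B,x)$.

The next lemma shows that the optimal value is no simpler than the root.

**Lemma 2.2.** *Let $K$ be a field of characteristic zero and $r\ge2$. Let the $\lambda_j$ be distinct nonzero elements, and the $c_j$ nonzero elements, of an extension of $K$. Suppose that $w$ and $Q$ are defined over $K$, and that $W$ has $N$ distinct roots and Galois group $S_N$ over $K$. Then $K(\psi(\alpha))=K(\alpha)$ for every root $\alpha$ of $W$.*

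*Proof.* No root is a pole of $\psi$, because $W(-\lambda_j)\ne0$. Since $S_{N-1}$ is maximal in $S_N$, the only alternative to the assertion is $\psi(\alpha)\in K$. In that case all $N$ roots are critical points of $\psi$ with the same critical value. But $\psi$ is a nonconstant rational function of degree at most $2r<2N$. □

## 3. Nonexistence of a completely explicit expression.

Let $d\ge1$. We say that a function has a *$d$-expression* in an open set $\Omega\subset\mathbb R^n$ if, on some ball in $\Omega$, it is the last of a finite sequence of complex-valued analytic functions, each of which

* is a constant or a coordinate, or
* results from earlier ones by an arithmetic operation or by applying $\exp$, or
* has all its first partial derivatives among the earlier ones, or
* is a root of a monic polynomial of degree at most $d$ whose coefficients are earlier ones.

This includes radicals, logarithms, and trigonometric functions and their inverses. In one variable it is representability by $d$-quadratures. We use the theorem that *an algebraic function of one variable representable by $d$-quadratures has a $d$-solvable monodromy group* (Khovanskii [7]).

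We compute the monodromy by varying $c_1$ alone. The equation $W=0$ becomes

$$c_1=R(\alpha):=-\sum_{j=2}^rc_jv_j(\alpha),\qquad v_j(\alpha)=\frac{(\alpha-\lambda_j)(\alpha+\lambda_1)^2}{(\alpha-\lambda_1)(\alpha+\lambda_j)^2}.\tag{3.1}$$

Obtaining a symmetric group from distinct critical values is a classical method [14, §4.4]. The point of the next lemma is that it applies to every choice of the eigenvalues.

**Lemma 3.1.** *Let $r\ge3$. For all $c=(c_2,\dots,c_r)$ outside an algebraic hypersurface of $\mathbb C^{r-1}$, the function $R$ has degree $N$. Apart from its poles it has $3r-3$ critical points, which are simple and have distinct critical values.*

*Proof.* For general $c$, the function $R$ has a simple pole at $\lambda_1$ and double poles at $-\lambda_2,\dots,-\lambda_r$. Its degree is thus $N$. By the Riemann–Hurwitz formula it has $2N-2-(r-1)=3r-3$ further critical points, counted with multiplicity. Since $v_j=1+3(\lambda_1-\lambda_j)/\alpha+O(\alpha^{-2})$, the point $\infty$ is not among them for general $c$.

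Direct differentiation gives

$$v_j'(\alpha)=\frac{(\lambda_j-\lambda_1)(\alpha+\lambda_1)\big(3\alpha^2-(\lambda_1+\lambda_j)\alpha+3\lambda_1\lambda_j\big)}{(\alpha-\lambda_1)^2(\alpha+\lambda_j)^3}.$$

The quadratic factor is positive at $-\lambda_1$. So the only possible multiple zero of $v_j'$ is $(\lambda_1+\lambda_j)/6$, and $v_2',v_3'$ have no common multiple zero. Each of the finitely many common zeros of all the $v_j'$ is therefore a simple zero of $R'$ for general $c$. Away from these points, $R'(\alpha)$ is a submersion as a function of $c$. By Sard's theorem, the other zeros are also simple for almost all $c$.

Choose a ball of parameters on which the critical points are distinct holomorphic functions of $c$. Suppose that two of them, $\alpha(c)$ and $\beta(c)$, have identically equal critical values. Differentiating with respect to $c_j$, and using $R'=0$ at both points, gives

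$$v_j(\alpha(c))=v_j(\beta(c)),\qquad j=2,\dots,r.\tag{3.2}$$

Now $v_3\notin\mathbb C(v_2)$, since $v_2$ vanishes at both $-\lambda_1$ and $\lambda_2$, whereas $v_3$ vanishes at only one of them. As $v_2$ has prime degree $3$, it follows that $\mathbb C(v_2,v_3)=\mathbb C(\alpha)$. Hence only finitely many pairs of distinct points satisfy (3.2), and $\alpha(c),\beta(c)$ are constant. Being critical for all $c$ in a ball, they are critical points of $v_2$. A function of degree $3$ cannot have two critical points in one fibre, so this is a contradiction.

The parameters with the required properties thus form a constructible set with nonempty interior. Such a set contains the complement of a hypersurface. □

**Lemma 3.2.** *Let $r\ge3$. Every nonempty open set $\Omega\subset\mathbb R^n$ contains a segment $\{x(t)=x'+te:t\in I\}$, with $I$ a compact interval of positive length, on which $F(x(t))$ is an analytic branch of an algebraic function with monodromy group $S_N$.*

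*Proof.* The map $x\mapsto(c_1,\dots,c_r)$ is open where all $c_j$ are positive. We can therefore choose $x^0\in\Omega$ with all $c_j>0$ and with $(c_2,\dots,c_r)$ as in Lemma 3.1. Put

$$t_0=\sqrt{c_1(x^0)},\qquad e=t_0^{-1}B^{1/2}E_1B^{-1/2}x^0,\qquad x'=x^0-t_0e.$$

Along $x'+te$ we have $c_1=t^2$, and the other $c_j$ are constant.

The monodromy group of $R^{-1}$ is transitive and is generated by loops around the finite critical values. By Lemma 3.1 these act as transpositions, so the group is $S_N$. The substitution $c_1=t^2$ replaces it by a subgroup of index at most two. This subgroup still contains a transposition, because some finite critical value is nonzero. Thus $W$ has Galois group $S_N$ over $\mathbb C(t)$.

Choose $I$ near $t_0$ so that the segment lies in $\Omega$ and the least maximizer $\alpha(t)$ is analytic on $I$. Lemmas 2.1 and 2.2 give $\mathbb C(t,F(x(t)))=\mathbb C(t,\alpha(t))$. □

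**Theorem 3.3.** *Let $A,B$ be positive definite and let $\Omega$ be a nonempty open set. Then $f^*$ has a $d$-expression in $\Omega$ if and only if $r\le2$ or $d\ge2r-1$. If $r\le2$, its value at every point is obtained by arithmetic, radicals and a comparison of at most three numbers.*

*Proof.* The positive statements follow from Lemma 2.1 and Cardano's formula. Conversely, let $r\ge3$, and suppose that $f^*$, and hence $F$, has a $d$-expression on a ball. Restrict it to a segment in that ball supplied by Lemma 3.2. By Khovanskii's theorem $S_N$ is $d$-solvable, so $d\ge N$. □

The explicit cases in [16, Theorems 5.2 and 5.4] all have $r\le2$. The rank of $B-\gamma A$, by which pairs are classified there, does not decide the question. For example, $A=I$ and $B=\operatorname{diag}(1,2,2)$ fall in the rank-two class but have $r=2$.

**Example 3.4.** Let $A=\operatorname{diag}(2,3,4)$, $B=I$ and $x=(1,1,1)^T$. The product is convex by [16, Theorem 2.2], and

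$$W=3\alpha^5+27\alpha^4+58\alpha^3-126\alpha^2-620\alpha-624.$$

This polynomial is irreducible modulo $7$. Modulo $5$ its irreducible factorization is $3(\alpha^2+2\alpha+3)(\alpha^3+2\alpha^2+4\alpha+4)$. Its Galois group over $\mathbb Q$ therefore contains a $5$-cycle and a transposition, and equals $S_5$. By Lemma 2.2, the number $f^*(1,1,1)$ is not expressible by radicals over $\mathbb Q$.

## 4. Approximate expressions of the conjugate.

We now allow an error. A *$d$-algorithm* is a finite computation tree, working exactly with complex numbers. It starts from the coordinates of $x$ and finitely many arbitrary constants, and has the following instructions.

| Instruction | Cost |
|---|---|
| An arithmetic operation | $1$ |
| A $k$th root, $k\ge2$ | $\lceil\log_2k\rceil$ |
| A root of a monic polynomial of degree at most $d$, with computed coefficients | $1$ |
| Any test with two outcomes | $1$ |

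The choice of a root may depend on $x$ in any way. Each leaf outputs an available number, and the cost of the tree is the largest total cost of a path. Allowing real and imaginary parts would change costs by only a constant factor, since one can compute the complex conjugate of each number alongside it.

Let $T_d(\varepsilon)$ be the least cost of a $d$-algorithm whose output is within $\varepsilon$ of $f^*(x)$ for all $x\in\Omega$. The tree and its constants may depend on $A,B,\Omega$ and $\varepsilon$.

The main difficulty is that closeness on a real interval need not persist under analytic continuation. We show that it does persist along suitably chosen loops, and that these loops generate the whole monodromy group.

**Lemma 4.1.** *Let $\varphi$ be a branch of an algebraic function with monodromy group $G$, on a compact real interval $I$ free of its singular points. There are $C,\varepsilon_0>0$, depending only on $\varphi$ and $I$, with the following property. Let $g$ be an algebraic function whose irreducible equation has degree at most $D$ in each variable. Suppose that $G$ is not a quotient of a subgroup of the monodromy group of $g$. Then, for $0<\varepsilon<\varepsilon_0$, the set*

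$$J=\{t\in I:\ \text{some value of $g$ at $t$ is within $\varepsilon$ of $\varphi(t)$}\}$$

*has measure at most $CD/\sqrt{\log(1/\varepsilon)}$.*

*Proof.* We first fix some objects that depend only on $\varphi$ and $I$. Let $\nu$ bound the degree of the equation of $\varphi$ in each variable, and let $\Sigma$ be its set of singular points. Choose $\rho\in(0,1)$ so that every other branch differs from $\varphi$ by at least $2\rho$ throughout $I$. Put $\varepsilon_0=\rho^2$.

Choose a connected union $\Gamma\subset\mathbb C\setminus\Sigma$ of finitely many closed horizontal and vertical segments, say $m$ of them, such that $\pi_1(\Gamma)\to\pi_1(\mathbb C\setminus\Sigma)$ is onto and $\Gamma$ contains a real neighbourhood of $I$. Take $\eta>0$ so small that $I+[-\eta,\eta]\subset\Gamma$ and the closed $2\eta$-neighbourhood $\Gamma'$ of $\Gamma$ misses $\Sigma$.

*Step 1: a short level curve.* Let $\pi:Y\to\mathbb P^1$ be the compact, possibly disconnected, Riemann surface whose points over a nonsingular $t$ are all pairs consisting of a germ of $\varphi$ and a germ of $g$. The degree of $\pi$ is at most $\nu D$. Give $Y$ the pullback of the metric of the unit sphere, so that its area is at most $4\pi\nu D$.

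The meromorphic function $h=g-\varphi$ has at most $2\nu D$ poles on $Y$, counted with multiplicity. It is nonconstant on every component, since otherwise $g$ and $\varphi$ would have the same monodromy group. Hence it takes each value at most $2\nu D$ times.

Let $\ell(\tau)$ be the length of $\Lambda_\tau=\{|h|=e^\tau\}$. Away from finitely many points, $\log h=\tau+i\vartheta$ is a local coordinate, in which we write the metric as $\mu\,|d\log h|$. By the Cauchy–Schwarz inequality,

$$\ell(\tau)^2=\Big(\int_{\Lambda_\tau}\mu\,d\vartheta\Big)^2\le4\pi\nu D\int_{\Lambda_\tau}\mu^2\,d\vartheta.$$

Integrating gives $\int_{\mathbb R}\ell(\tau)^2d\tau\le(4\pi\nu D)^2$. So there is $\tau\in(\log\varepsilon,\log\rho)$ with

$$\ell:=\ell(\tau)\le\frac{4\pi\nu D}{\sqrt{\log(\rho/\varepsilon)}}\le\frac{4\sqrt2\,\pi\nu D}{\sqrt{\log(1/\varepsilon)}}.\tag{4.1}$$

It suffices to bound the measure of $J$ by a constant times $\ell$.

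*Step 2: loops that avoid the level curve.* Let $Z$ consist of the points of $\Gamma'$ that lie in $\pi(\Lambda_\tau)$ or are singular for $g$. On $\Gamma'$ the spherical and Euclidean metrics are comparable. Hence the projections $\operatorname{Re}Z$ and $\operatorname{Im}Z$ have measure at most $C_1\ell$, where $C_1$ depends only on $\Gamma'$.

If $mC_1\ell\ge\eta$, then $|J|\le|I|\le|I|mC_1\ell/\eta$, and we are done. Otherwise there is $b$, with real and imaginary parts in $(0,\eta)$, such that $\Gamma+b$ misses $Z$. Indeed, each vertical segment excludes a set of values of $\operatorname{Re}b$ of measure at most $C_1\ell$, and each horizontal segment does the same for $\operatorname{Im}b$.

We claim that $J\subset\operatorname{Re}Z$, which will finish the proof. Suppose that $t_1\in J\setminus\operatorname{Re}Z$. The set

$$\Gamma_1=(\Gamma+b)\cup[t_1,\,t_1+i\operatorname{Im}b]$$

is connected, lies in $\Gamma'$, and misses $Z$. The translates $\Gamma+sb$, $0\le s\le1$, all miss $\Sigma$. So $\Pi=\pi_1(\Gamma_1,t_1)$ maps onto $\pi_1(\mathbb C\setminus\Sigma,t_1)$, and acts on the germs of $\varphi$ as the full group $G$.

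*Step 3: comparison of the monodromy groups.* Choose a germ $g_1$ at $t_1$ with $|g_1(t_1)-\varphi(t_1)|\le\varepsilon$. Let $\gamma\in\Pi$ fix $g_1$, and lift $\gamma$ to $Y$ starting from $(\varphi,g_1)$. The lift starts in $\{|h|<e^\tau\}$ and never meets $\Lambda_\tau$, so it ends in that set. The continued germ $\varphi^\gamma$ therefore satisfies

$$|\varphi^\gamma(t_1)-\varphi(t_1)|<e^\tau+\varepsilon<2\rho.$$

By the choice of $\rho$, we have $\varphi^\gamma=\varphi$.

In particular, the kernel of the action of $\Pi$ on the germs of $g$ fixes the germ $\varphi$. This kernel is normal and $G$ is transitive, so it fixes all germs of $\varphi$. Thus $G$ is a quotient of the image of $\Pi$ in the monodromy group of $g$, contrary to the hypothesis. □

**Lemma 4.2.** *Let $N\ge5$ and $d<N$. Run a $d$-algorithm of cost $s$ on the inputs $x'+te$, $t\in I$. There are at most $N^s$ algebraic functions such that, for all but finitely many $t$, the output is a value of one of them. Each has a $d$-solvable monodromy group and an irreducible equation of degree at most $N^{2s}$ in each variable.*

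*Proof.* Run the tree symbolically in an algebraic closure of $\mathbb C(t)$. Follow both outcomes of every test and every choice of a root, and discard runs that divide by zero. An instruction of cost $a$ has at most $N^a$ outcomes, so there are at most $N^s$ runs.

All the functions that occur are meromorphic on one compact Riemann surface. For all but finitely many $t$, there is a point above $t$ at which none of them has a pole and none of the nonzero ones vanishes. Every polynomial that is solved splits into linear factors on this surface. By induction, the numerical run at $t$ is the evaluation of a symbolic run at that point.

Each symbolic run produces a tower of fields of total degree at most $N^s$. Its normal closure is contained in a Galois extension obtained by successively adjoining splitting fields of binomials and of polynomials of degree at most $d$. The monodromy group of the output is thus $d$-solvable.

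For $y$ in a finite extension $L$ of $\mathbb C(t)$, let $H(y)$ be its number of poles on the Riemann surface of $L$, counted with multiplicity and divided by $[L:\mathbb C(t)]$. This does not depend on $L$. Inputs and constants have $H\le1$. For an arithmetic operation, $H$ of the result is at most the sum of $H$ over the operands. For a root of a monic polynomial, it is at most the sum of $H$ over the coefficients. So each instruction multiplies the largest value of $H$ by at most $N$, and the output $g$ has $H(g)\le N^s$. The two degrees of its equation are $[\mathbb C(t,g):\mathbb C(t)]\le N^s$ and $H(g)[\mathbb C(t,g):\mathbb C(t)]\le N^{2s}$. □

We can now prove the main result of this section.

**Theorem 4.3.** *Fix positive definite $A,B$, a nonempty bounded open set $\Omega$, and $d\ge1$.*

(i) *If $r\le2$ or $d\ge2r-1$, then $T_d(\varepsilon)$ is bounded.*

(ii) *If $r\ge3$ and $d\le2r-2$, then $T_d(\varepsilon)=\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$. More precisely, there is a constant $C=C(A,B,\Omega)$ such that, for small $\varepsilon$,*

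$$T_d(\varepsilon)\ge\frac{\log\log(1/\varepsilon)}{6\log(2r-1)}-C.\tag{4.2}$$

*Proof.* Part (i) follows from Lemma 2.1 and Cardano's formula.

For the upper bound in (ii), we use Renegar's algorithm [11]. For polynomials of fixed degree with zeros in a fixed disc, it finds all zeros to accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ real arithmetic operations and comparisons. For $x\neq0$, apply it to the monic polynomial $W/\sum c_j$, whose coefficients are bounded independently of $x$. Project the real parts of the approximate zeros onto $[\lambda_1,\lambda_r]$, and take the largest value of $\psi$ at these points. The function $\psi^{1/3}$ is Lipschitz on this interval, uniformly for $x\in\Omega$. By Lemma 2.1, one cube root now gives $f^*(x)$ with error $O(\varepsilon)$.

For the lower bound, take the segment of Lemma 3.2 and put $\varphi(t)=f^*(x(t))$. Shrink $I$ so that it contains no singular point of $\varphi$. The monodromy group of $\varphi$ has $S_N$ as a quotient, so it is not a quotient of a subgroup of a $d$-solvable group.

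Suppose that an algorithm of cost $s$ has error at most $\varepsilon$ on $\Omega$. Apply Lemma 4.1 to each function supplied by Lemma 4.2. The resulting sets $J$ cover all but finitely many points of $I$. Therefore

$$|I|\le N^s\cdot\frac{C'N^{2s}}{\sqrt{\log(1/\varepsilon)}}$$

with $C'$ independent of $s$ and $\varepsilon$. Taking logarithms gives (4.2). □

**Remark 4.4.** The model cannot admit all the elementary functions of Section 3. With suitable constants, formulas of fixed size in $\sin$ and $\arcsin$ approximate every continuous function on a cube [15]. We do not know whether (ii) remains true when roots of unbounded index have unit cost.

## 5. The conjugate and the general equation of odd degree.

We now let the matrices vary, and put $N=2n-1$. One might hope that the form (2.1) makes $W$ easier to solve than other polynomials of its degree. The following construction shows that, up to translation and scaling, every real polynomial of odd degree has this form.

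The proof is Stieltjes' electrostatic argument. The statement is closely related to Heins' theorem on Blaschke products with prescribed critical points [5], which Semmler and Wegert [12] treat by the same method.

**Proposition 5.1.** *Let $p$ be a real monic polynomial of degree $2n-1$ with no zero in $(-\infty,0]$. Then $p=W$ for $B=I$, some positive diagonal $n\times n$ matrix $A$ and some $x\in\mathbb R^n$. The corresponding product need not be convex.*

*Proof.* On $(0,\infty)^n$ consider

$$\Phi(\lambda)=\prod_{j<k}(\lambda_j-\lambda_k)^2\prod_j\frac{\sqrt{\lambda_j}}{|p(-\lambda_j)|}\ \le\ \prod_j\frac{\sqrt{\lambda_j}\,(1+\lambda_j)^{2n-2}}{|p(-\lambda_j)|}.$$

Each factor on the right is bounded and tends to zero at $0$ and at $\infty$. So $\Phi$ attains a positive maximum, at a point with distinct coordinates. There,

$$\frac{p'(-\lambda_j)}{p(-\lambda_j)}+\sum_{k\ne j}\frac2{\lambda_j-\lambda_k}=-\frac1{2\lambda_j}.\tag{5.1}$$

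Expand in partial fractions:

$$\frac{p}{Q^2}=\sum_j\left(\frac{b_j}{(\alpha+\lambda_j)^2}+\frac{c_j}{\alpha+\lambda_j}\right).$$

We have $b_j<0$ because $p(-\lambda_j)<0$, and $c_j/b_j$ is the left side of (5.1). Hence $b_j=-2\lambda_jc_j$ and $c_j>0$. This is (2.1) for $A=\operatorname{diag}(\lambda_j)$ and $x_j=\sqrt{c_j}$. □

This does not yet compare the difficulty of the two problems, since finding the $\lambda_j$ requires solving further equations. We avoid these equations by working near a point where all roots of $W$ coincide. Regard (2.1), with $r=n$, as a polynomial map $\Psi:(\lambda,c)\mapsto W$ from $\mathbb C^{2n}$ to the space of polynomials of degree at most $N$.

**Lemma 5.2.** *Let $\lambda_j^0=\tan^2\frac{(2j-1)\pi}{4n}$ for $1\le j\le n$. There are nonzero $c_j^0$ such that $\Psi(\lambda^0,c^0)=(\alpha-1)^N$ and $\Psi$ is locally biholomorphic at $(\lambda^0,c^0)$.*

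*Proof.* Write $[U,V]=U'V-UV'$. For any $(\lambda,c)$, the polynomials $V(z)=Q(z^2)$ and $U(z)=zw(z^2)Q(z^2)$ satisfy

$$[U,V]=-W(z^2).\tag{5.2}$$

Put $p_\pm=(1\pm z)^{2n}$, and take $V=(p_++p_-)/2$ and $U=(p_+-p_-)/(4n)$. The polynomial $V$ is monic and even, with zeros $\pm i\sqrt{\lambda_j^0}$. The polynomial $U$ is odd of degree $2n-1$. So $U/V=z\sum_jc_j^0/(z^2+\lambda_j^0)$ for some $c^0$. A computation gives $[U,V]=(1-z^2)^N$, that is, $W=(\alpha-1)^N$. Since $W(-\lambda_j^0)\ne0$, each $c_j^0$ is nonzero.

Let a dot denote differentiation along a vector in the kernel of $d\Psi$. Then $\dot V$ is even, $\dot U$ is odd, and both have degree less than $2n$. With $\dot p_\pm=\dot V\pm2n\dot U$, equation (5.2) gives

$$[\dot p_+,p_-]+[p_+,\dot p_-]=0.$$

The second term is divisible by $(1+z)^{2n-1}$. Hence $(\dot p_+/p_-)'$ vanishes to order at least $2n-1$ at $-1$, and $\dot p_+-ap_-$ is divisible by $p_+$ for some constant $a$. By degree, $\dot p_+$ lies in the span of $p_+,p_-$, which is the span of $U,V$.

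Separating even and odd parts, and using $\deg\dot V<2n$, gives $\dot V=0$ and $\dot U=bU$ for a constant $b$. Then $0=\dot W=bW$, so $b=0$. Since the $\lambda_j^0$ are distinct, $\dot V=0$ forces $\dot\lambda=0$, and then $\dot U=0$ forces $\dot c=0$. □

We recall two measures of the number of variables in a formula. All fields below contain $\mathbb C$. The *essential dimension* $\operatorname{ed}(L/K)$ of a finite extension is the least transcendence degree of a subfield of $K$ over which the extension can be defined. The *resolvent degree* $\operatorname{rd}(L/K)$ is the least $d$ such that $L$ lies in a finite tower over $K$ whose steps have essential dimension at most $d$. Thus $\operatorname{rd}\le d$ means solvability by a superposition of algebraic functions of $d$ variables.

Write $\operatorname{ed}(N)$ and $\operatorname{rd}(N)$ for the values on the field generated by a root of the general polynomial of degree $N$. We use the following known facts.

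**(a)** Resolvent degree does not increase on passing to a subextension or on enlarging the base field. For a tower it is at most the maximum over the steps. It is at most $1$ for radicals and at least $1$ for nontrivial extensions [9, §4].

**(b)** For a finite extension $L/K$ of complete discretely valued fields, with valuation trivial on $\mathbb C$, the residue extension has resolvent degree at most $\max\{\operatorname{rd}(L/K),1\}$ [9, Proposition 5.1].

**(c)** Let $L/K$ be an extension of function fields of degree $N$ whose normal closure $M$ has group $S_N$. Then $\operatorname{rd}(L/K)\le\operatorname{rd}(N)$ [3, §3] and $\operatorname{ed}(L/K)\le\operatorname{ed}(N)$. Moreover, $\operatorname{ed}(L/K)$ is the least transcendence degree of an $S_N$-stable subfield of $M$ on which $S_N$ acts faithfully. Also $\operatorname{ed}(N)\ge\lfloor N/2\rfloor$ [2].

**Theorem 5.3.** *Let $n\ge3$, and let $K$ be the field of rational functions of the symmetric matrices $A,B$ and the vector $x$. Regard $f^*$ as a function of $(A,B,x)$ on any ball of positive definite data on which the least maximizer in Lemma 2.1 is analytic. Then*

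$$\operatorname{rd}(K(f^*)/K)=\operatorname{rd}(2n-1),\qquad \operatorname{ed}\big(K((f^*)^3)/K\big)=\operatorname{ed}(2n-1)\ge n-1.$$

*Proof.* Here $Q(\alpha)=\det(B^{-1}A+\alpha I)$, so $Q$, $w$ and $W$ are defined over $K$. Let $k=\mathbb C(a_1,\dots,a_N)$, and let $l=\mathbb C(\zeta_1,\dots,\zeta_N)$ be the splitting field of the general polynomial $\zeta^N+a_1\zeta^{N-1}+\dots+a_N$. With a formal variable $\theta$, put

$$P(\alpha)=(\alpha-1)^N+\theta a_1(\alpha-1)^{N-1}+\dots+\theta^Na_N.$$

Its roots are $1+\theta\zeta_i$.

*Step 1: an embedding of $K$ in $k((\theta))$.* Substitute the coefficients of $P$ into the Taylor series of the local inverse of $\Psi$ from Lemma 5.2. This gives $\lambda_j,c_j\in k[[\theta]]$ with $\Psi(\lambda,c)=P$. The constant term of $c_j$ is a nonzero complex number, so $c_j=\xi_j^2$ for some $\xi_j\in k[[\theta]]$.

The field $k((\theta))$ has infinite transcendence degree over $\mathbb C$. Choose in it an element $\sigma$ and the entries of an $n\times n$ matrix $S$, all algebraically independent over $\mathbb C(\lambda,\xi)$. The field $\mathbb C(\lambda,\sigma\xi)$ contains the coefficients of $\sigma^2P$, and hence the $2n$ algebraically independent elements $\sigma^2,\theta a_1,\dots,\theta^Na_N$. So the entries of $\lambda$, $\sigma\xi$ and $S$ are algebraically independent over $\mathbb C$. Set

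$$A=S^T\operatorname{diag}(\lambda)S,\qquad B=S^TS,\qquad x=S^T(\sigma\xi).$$

By simultaneous diagonalization, these formulas parametrize a Zariski dense set of triples. They therefore define an embedding $K\hookrightarrow k((\theta))$, under which $W$ becomes $\sigma^2P$.

The splitting field of $W$ is now $M=K(1+\theta\zeta_1,\dots,1+\theta\zeta_N)\subset l((\theta))$. The action of $S_N$ on $l((\theta))$ fixes $K$ and permutes these roots in all possible ways. So $\operatorname{Gal}(M/K)=S_N$. By Lemmas 2.1 and 2.2,

$$K((f^*)^3)\cong K(1+\theta\zeta_1)\quad\text{over }K.\tag{5.3}$$

Both upper bounds follow from (a) and (c).

*Step 2: resolvent degree.* Enlarging the base field in (5.3) to $k((\theta))$ gives the extension $k(\zeta_1)((\theta))/k((\theta))$. Its residue extension is $k(\zeta_1)/k$. By (a) and (b),

$$\operatorname{rd}(N)\le\max\{\operatorname{rd}(K(f^*)/K),1\}=\operatorname{rd}(K(f^*)/K).$$

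*Step 3: essential dimension.* We follow the argument of [9, Lemma 5.2]. Let $M_0\subset M$ be a stable subfield on which $S_N$ acts faithfully. The $\theta$-adic valuation restricts to an invariant valuation of $M_0$, whose residue field $l_0$ is a stable subfield of $l$.

If this valuation is trivial, $S_N$ acts faithfully on $l_0\cong M_0$. Otherwise the kernel of the action on $l_0$ is an inertia group in residue characteristic zero, so it is cyclic [13, Chapter IV, §2]. A cyclic normal subgroup of $S_N$ is trivial for $N\ge5$, so the action is again faithful. By (c),

$$\operatorname{ed}(N)\le\operatorname{trdeg}l_0\le\operatorname{trdeg}M_0.$$

Minimizing over $M_0$ completes the proof. □

It is classical that $\operatorname{rd}(5)=1$ and $\operatorname{rd}(7)\le3$. The algebraic form of Hilbert's thirteenth problem is the conjecture that $\operatorname{rd}(7)=3$; see [3, 10]. We obtain the following consequence.

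**Corollary 5.4.** *Regard $f^*$ as a function of $(A,B,x)$, as in Theorem 5.3. For $n=3$ it is obtained by arithmetic operations and algebraic functions of one variable. For $n=4$ it is a superposition of algebraic functions of two variables if and only if Hilbert's conjecture $\operatorname{rd}(7)=3$ is false.*

The ball in Theorem 5.3 can be chosen inside any open set of data. In particular, restricting to convex products or to well-conditioned matrices changes neither statement. We do not determine $\operatorname{rd}(2n-1)$ itself.

## Conclusions.

Zhao's reduction of the conjugate to one polynomial equation is optimal in each of the three senses considered here. Once $B^{-1}A$ has $r\ge3$ distinct eigenvalues, an equation of degree at least $2r-1$ is needed in every exact expression of the kind defined in Section 3. Without such an equation, the cost of accuracy $\varepsilon$ in the model of Section 4 has order $\log\log(1/\varepsilon)$. When the matrices vary and $n\ge3$, the conjugate requires algebraic functions of exactly as many variables as the general equation of degree $2n-1$.
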